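\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}

\begin{document}
\mainmatter

\title{A short proof of the partial collapse\\ of level $r$ consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the partial collapse of level $r$ consensus}
\institute{}
\maketitle

\begin{abstract}
Poliakov showed that, for $K>2$ alternatives, the consensus levels
$1,2,\ldots,\frac{K!}{2}-c$ around a given preference relation all
coincide, where $c\leq\frac{K(K-1)}{4}$ depends only on $K$. We give a
short self-contained proof by a single pairing argument. We also observe
that his constant $c$, half the number of odd Mahonian numbers $T(K,k)$,
is the least one that works for all numbers of individuals.
\end{abstract}

Level $r$ consensus is a weakening of unanimity due to Mahajne, Nitzan
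and Volij \cite{LevelR}. We recall their definitions, in the notation of
\cite{Poliakov}. There are $K>2$ alternatives and $n\geq 1$ individuals.
A \emph{preference relation} is a linear order of the alternatives, and
$\mathcal{P}$ is the set of these $K!$ orders. Besides $\succ_0$, we use
the letters $u,v,x,y,z$ for its elements. The \emph{inversion distance}
$d(x,y)$ counts the unordered pairs of alternatives on which $x$ and $y$
disagree. Throughout, $\succ_0\in\mathcal{P}$ is arbitrary but fixed, and
$d(x)$ stands for $d(x,\succ_0)$.

\begin{df}
For disjoint nonempty sets $C,C'\subseteq\mathcal{P}$, write
$C\geq_{\succ_0}C'$ if some bijection $\phi:C\to C'$ satisfies
$d(u)\leq d(\phi(u))$ for every $u\in C$. Write $C>_{\succ_0}C'$ if
$\phi$ can be chosen so that, in addition, at least one of these
inequalities is strict.
\end{df}

A \emph{profile} $\pi\in\mathcal{P}^n$ lists the preference relations of
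the individuals. The \emph{frequency} $\mu(x)=\mu_\pi(x)$ is the number
of occurrences of $x$ in $\pi$, and $\mu(C)=\sum_{x\in C}\mu(x)$.

\begin{df}
For an integer $r$ with $1\leq r\leq\frac{K!}{2}$, we say that $\pi$
exhibits consensus of level $r$ around $\succ_0$ if the pairs $(C,C')$ of
disjoint $r$-element subsets of $\mathcal{P}$ have two properties:
\begin{enumerate}
\item every pair with $C\geq_{\succ_0}C'$ satisfies $\mu(C)\geq\mu(C')$;
\item some pair with $C>_{\succ_0}C'$ satisfies $\mu(C)>\mu(C')$.
\end{enumerate}
\end{df}

For $r=1$ the two items read
\begin{gather}
d(x)\leq d(y)\ \to\ \mu(x)\geq\mu(y)
  \quad\text{for all }x,y\in\mathcal{P},\label{mono}\\
d(x)<d(y)\ \text{ and }\ \mu(x)>\mu(y)
  \quad\text{for some }x,y\in\mathcal{P}.\label{strict}
\end{gather}

The levels form a hierarchy, each implying the next
\cite[Proposition~1]{LevelR}. For odd $n$, consensus of any level around
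$\succ_0$ forces the majority relation to be $\succ_0$
\cite[Theorem~1]{LevelR}. If the level is at most $(K-1)!$, the top
alternative of $\succ_0$ is a winner under every scoring rule
\cite[Theorem~2]{LevelR}.

Poliakov \cite[Theorem~1]{Poliakov} discovered that most of this
hierarchy collapses to its first level. The later study \cite{Flexible}
of level $1$ consensus quotes the collapse for $r\leq(K-1)!$, and we know
of no proof other than the original one. That proof first moves up the
hierarchy to level $\frac{K!}{2}-c$. It then builds two ``balanced'' sets
containing prescribed relations, exchanges elements between them, and
modifies the bijection accordingly. The order $\succ_0$ and its reverse
are treated in three further cases.

We keep Poliakov's constant $c$ and his idea of padding a comparison with
relations at equal distance from $\succ_0$. The simplification is to let
the frequencies decide which member of each padding pair goes into which
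set. Then the padding can only increase a violation of (\ref{mono}),
which therefore gives a violation at level $r$ directly. No change of
level, exchange of elements or special treatment of the extreme orders is
needed, and no result of \cite{LevelR,Poliakov,Flexible} is assumed.

Put $D=\frac{K(K-1)}{2}$, and call the sets
$\mathcal{P}_k=\{x\in\mathcal{P}:d(x)=k\}$, $0\leq k\leq D$,
\emph{spheres}. The size of $\mathcal{P}_k$ is the \emph{Mahonian number}
$T(K,k)$, which counts the permutations of $K$ letters with $k$
inversions and does not depend on $\succ_0$.

\begin{thm}[Poliakov]
Let $K>2$, and let $c$ be half the number of odd terms in
$T(K,0),\ldots,T(K,D)$. Then $c$ is an integer with
$1\leq c\leq\frac{K(K-1)}{4}$. For all $n\geq1$, $\pi\in\mathcal{P}^n$,
$\succ_0\in\mathcal{P}$ and $r\in\{1,\ldots,\frac{K!}{2}-c\}$, these two
statements are equivalent:
\begin{enumerate}
\item $\pi$ exhibits consensus of level $r$ around $\succ_0$;
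\item $\pi$ exhibits consensus of level $1$ around $\succ_0$.
\end{enumerate}
\end{thm}

\begin{proof}
If each sphere is split into pairs, with one element left over when its
size is odd, the number of pairs is
\begin{equation}\label{pairs}
\sum_{k=0}^{D}\left\lfloor\frac{T(K,k)}{2}\right\rfloor=\frac{K!}{2}-c.
\end{equation}
Thus $c$ is an integer, and it is positive because $T(K,0)=1$. We prove
the equivalence first and bound $c$ afterwards.

\medskip\noindent
$2\to1$. Summing (\ref{mono}) over the pairs $(u,\phi(u))$ gives item~1
of Definition~2. For item~2, extend a pair satisfying (\ref{strict}) to
any $r$ disjoint pairs, which is possible since $2r\leq K!$. From each
pair put the member nearer to $\succ_0$ into $C$ and the other into $C'$,
breaking ties arbitrarily. Then $C>_{\succ_0}C'$, and $\mu(C)>\mu(C')$ by
(\ref{mono}) and (\ref{strict}).

\medskip\noindent
$1\to2$. Suppose that (\ref{mono}) fails. Choose $x,y$ with
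$d(x)\leq d(y)$ and $\mu(x)<\mu(y)$, taking them in the same sphere if
possible. Partition $\mathcal{P}$ into \emph{blocks}: one block is
$\mathcal{P}_{d(x)}\cup\mathcal{P}_{d(y)}$, and the others are the
remaining spheres. Any two elements of a block can be named $u,v$ so that
\begin{equation}\label{orient}
d(u)\leq d(v)\quad\text{and}\quad\mu(u)\leq\mu(v).
\end{equation}
Indeed, if they lie in the same sphere, order them by frequency. If they
do not, then $d(x)<d(y)$, so by the choice of $x,y$ the frequency is
constant on every sphere. The two elements then have the same distances
and frequencies as $x$ and $y$, which satisfy (\ref{orient}).

Split each block into pairs, with at most one element left over, so that
$\{x,y\}$ is one of the pairs. Merging two spheres cannot decrease the
count (\ref{pairs}), so there are at least $r$ pairs. Keep $r$ of them,
including $\{x,y\}$, and name the members of each as in (\ref{orient}).
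Let $C$ consist of the $u$'s and $C'$ of the $v$'s. Then
$C\geq_{\succ_0}C'$, whereas $\mu(C)<\mu(C')$ by (\ref{orient}) and
$\mu(x)<\mu(y)$. This contradicts consensus of level $r$ and proves
(\ref{mono}).

By item~2 at level $r$, the function $\mu$ is not constant. Any $x,y$
with $\mu(x)>\mu(y)$ have $d(x)<d(y)$ by (\ref{mono}), so (\ref{strict})
holds too. (This last observation is also used in
\cite{Poliakov,Flexible}.)

\medskip\noindent
It remains to show that $2c\leq D$. We recall the classical count
$T(K,2)=D-1$ by inversion tables \cite[Section~5.1.1]{Knuth}. Build an
order by inserting the alternatives one at a time, from the
$\succ_0$-best to the $\succ_0$-worst. The $(j+1)$-st is placed above
exactly $a_j$ of its predecessors, where $0\leq a_j\leq j$. Each order
arises once, and its distance from $\succ_0$ is $a_1+\cdots+a_{K-1}$.
The equation $a_1+\cdots+a_{K-1}=2$ has $\binom{K}{2}=D$ solutions in
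nonnegative integers, and only $(2,0,\ldots,0)$ breaks the bounds
$a_j\leq j$. Hence $T(K,2)=D-1$. Now if $2c>D$, then all $D+1$ spheres
have odd size, so $2c=D+1=T(K,2)+2$ is odd, which is impossible.
\qed
\end{proof}

The last paragraph supplies a step omitted in \cite{Poliakov}, where
$2c\leq D$ is inferred from the fact that $D$ is the largest distance.
That fact alone gives $2c\leq D+1$, which suffices only for even $D$.

\begin{cor}[Poliakov]
For $K>2$, consensus of level $(K-1)!$ around $\succ_0$ is equivalent to
consensus of level $1$ around $\succ_0$.
\end{cor}

\begin{proof}
We need $\frac{K!}{2}-(K-1)!\geq c$. For $K=3$ both sides equal $1$. For
$K\geq4$ the left side is
$(K-1)!\cdot\frac{K-2}{2}\geq(K-1)\cdot\frac{K}{4}\geq c$.
\qed
\end{proof}

\begin{remark}
The count (\ref{pairs}) also shows that $c$ cannot be decreased in
Theorem~1, for any $K>2$. Fix $z\in\mathcal{P}_2$. Form a profile from
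$2(D-d(x))$ copies of each $x\in\mathcal{P}$ and one more copy of $z$.
Since $|\mathcal{P}_2|=D-1\geq2$, this profile violates (\ref{mono}).
Now let $\frac{K!}{2}-c<r\leq\frac{K!}{2}$, and let $C,C'$ be any
disjoint $r$-element sets with $C\geq_{\succ_0}C'$, witnessed by $\phi$.
Such sets exist, as one sees by ordering $r$ disjoint pairs by distance.
By (\ref{pairs}), some pair $\{u,\phi(u)\}$ meets two different spheres.
Hence $C>_{\succ_0}C'$ and
\[
\mu(C)-\mu(C')\geq 2\sum_{u\in C}\bigl(d(\phi(u))-d(u)\bigr)-1>0.
\]
So the profile exhibits consensus of level $r$ around $\succ_0$, but not
of level~$1$.
\end{remark}

\end{document}
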